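# Fake Features Can Outpredict Tuned Ridge Regression from Fourteen Singular Values On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irrelevant, or fake, features regularize a linear model much as a ridge penalty does. We ask whether they can reach a generalization error that no ridge parameter reaches, when relevant features may be missing or the test distribution may shift. Suppose that the number $p_F$ of Gaussian fake features exceeds the sample size $n$ by a large absolute constant. Then this is possible if and only if the matrix of included features has at least fourteen distinct nonzero singular values. The largest possible relative gain has exact order $(p_F-n)^{-13}$, and exact order $(p_F-n)^{-14}$ for isotropic test features. The threshold and the exponents come from the moments of the Gaussian orthogonal ensemble, continued to dimension zero, which stop being the moments of a probability measure at order fourteen.

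## I. Introduction

Appending columns of pure noise to a regression problem shrinks the coefficients of the other columns. With infinitely many weak noise columns, the effect is exactly that of a ridge penalty [1]–[3]. Hellkvist, Özçelikkale and Ahlén [4], [5] study such *fake features* together with *missing features*, which influence the output but are left out of the model. In [5] they bound the generalization error under ridge regularization. In their simulations, fake features help when the ridge parameter is too small and hurt when it is large enough.

This leaves open whether fake features can do anything that the ridge parameter cannot. For an isotropic Gaussian prior and white Gaussian noise they cannot, since tuned ridge regression is then the Bayes rule. That argument fails for a given signal and given missing features. Liao et al. [6] argue heuristically that random shrinkage has a finite-sample advantage, and report that an average over noise draws outperforms cross-validated ridge regression.

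The closest theoretical results replace a randomized estimator by one effective ridge parameter. For Gaussian random features, Jacot et al. [7] bound the resulting difference in risk by an additive term inversely proportional to the number of features. Kim [8] exhibits a term of that order which the effective ridge misses. Related equivalents are known for sketching [9] and for random designs [10]. These approximations do not decide whether the whole ridge path can be beaten. Comparisons with ridge regression that hold for every signal are known for principal component regression [11] and gradient flow [12].

**Contributions:** We compare fake features with the best ridge parameter, for arbitrary training data and arbitrary test distributions. Theorem 1 shows that seven ridge parameters, chosen from the design alone, match fake features up to a relative error of thirteenth order. The error vanishes if the design has at most thirteen distinct nonzero singular values. Theorem 2 shows that fake features can win on every other design, and that the rates are sharp.

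## II. Problem Statement

### A. Data generation

As in [5], the observations are
$$y=A_Sx_S+A_Cx_C+v\in\mathbb R^n,\tag{1}$$
where $A_S\in\mathbb R^{n\times p_S}$ holds the included features, $A_C$ holds the missing features, and $v$ is noise. We condition on the training data, so $A_S$ and $y$ are fixed and arbitrary. Let $s_1,\dots,s_n$ be the singular values of $A_S$, padded with zeros if necessary.

### B. Misspecified model

The fake features $A_F\in\mathbb R^{n\times p_F}$ have independent $\mathcal N(0,1)$ entries. Ridge regression on $[A_F,A_S]$ with parameter $\lambda\ge0$ gives
$$\begin{bmatrix}\hat x_F\\ \hat x_S\end{bmatrix}=\begin{bmatrix}A_F^T\\ A_S^T\end{bmatrix}(A_SA_S^T+A_FA_F^T+\lambda I)^{+}y .$$
The competitor without fake features is $A_S^T(A_SA_S^T+\kappa I)^+y$, with $\kappa\ge0$.

### C. Generalization error

The test sample $(y_*,a_{S*})$ may have any distribution with finite second moments. It is independent of $A_F$, and its fake features are independent standard Gaussians. Averaged over $A_F$, the generalization error is
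$$J=\mathbb E(y_*-a_{S*}^T\hat x_S)^2+\mathbb E\|\hat x_F\|^2 .$$
Let $J_R(\kappa)$ be the error of the competitor, and let $J^*=\inf_{\kappa\ge0}J_R(\kappa)$. The *standard test model* is that of [5], in which all test features are independent standard Gaussians and the test noise has variance $\sigma_v^2$. There,
$$J=\mathbb E\|\hat x_S-x_S\|^2+\mathbb E\|\hat x_F\|^2+\omega^2,\qquad \omega^2=\|x_C\|^2+\sigma_v^2.\tag{2}$$

Put $k_i=s_i^2+\lambda$. We assume that, for some $L\geq 0$ and $d\geq 1$, there is a set $T\subseteq\{1,\dots,n\}$ with
$$\sum_{i\notin T}k_i^{-1}\le L,\qquad p_F-|T|\ge d.\tag{3}$$
The *implicit ridge* $\mu$ is the unique positive solution of
$$\mu+\sum_{i=1}^n\frac{\mu}{k_i+\mu}=p_F.\tag{4}$$
It satisfies $\mu\ge d/(1+L)$; see Appendix A.

**Remark 1.** If $p_F>n$, then (3) holds for every design and every $\lambda\ge0$, with $L=0$ and $d=p_F-n$. The condition also allows $p_F\ll n$. For example, if $\lambda\ge n$, it holds with $L=1$ and $d=p_F$.

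## III. Generalization Error Bounds

In both theorems, $d_0$ and $C$ depend only on $L$, and $c>0$ is absolute.

**Theorem 1.** *Assume (3) with $d\ge d_0$. There are ridge parameters $\kappa_1,\dots,\kappa_7>0$ and probability weights $\nu_1,\dots,\nu_7$, depending only on $p_F$, $\lambda$ and $(s_i)$, such that for every $y$ and every test distribution,*
$$J^*\le\sum_{j=1}^7\nu_jJ_R(\kappa_j)\le(1+\varepsilon)J .$$
*Here one may take*

*(a) $\varepsilon=C\mu^{-13}$ in general;*

*(b) $\varepsilon=C\mu^{-14}$ if $\mathbb E\,a_{S*}a_{S*}^T=I$;*

*(c) $\varepsilon=0$ if $A_S$ has at most 13 distinct nonzero singular values.*

Proof: See Appendix D.

**Theorem 2.** *(a) Assume (3) with $d\ge d_0$, and let $A_S$ have at least 14 distinct nonzero singular values. For Lebesgue-almost every $y$, there is an $x_S$ such that $J<J^*$ in the standard test model.*

*For (b) and (c), let $n\ge14$, $\lambda=0$, $L=0$ and $d=p_F-n\ge d_0$.*

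*(b) There is an instance with the standard test model in which $J^*\ge(1+cd^{-14})J$.*

*(c) There is an instance with no noise, no missing features and a deterministic test vector in which $J^*\ge(1+cd^{-13})J$.*

Proof: See Appendix E.

The theorems have the following consequences.

1. Let $\Gamma(n,p_F)$ be the supremum of $J^*/J$ over all training data, all $\lambda\ge0$ and all test distributions with $J>0$. For $p_F-n\ge d_0$,
$$\Gamma(n,p_F)=1\quad(n\le13),\qquad \Gamma(n,p_F)-1\asymp(p_F-n)^{-13}\quad(n\ge14),$$
with absolute constants.
2. The threshold is uniform over designs. The singular values may be arbitrarily close together or far apart.
3. The parameters and weights in Theorem 1 do not depend on $y$. The theorem therefore remains valid when all errors are also averaged over $v$ and $A_C$.

**Remark 2.** Unlike the additive bound of [7], Theorem 1 is multiplicative, and its constants involve no norm of the signal or of the observations. The instances in Theorem 2 are constructed to favor fake features. We do not claim that they are typical draws from the Gaussian training model of [5].

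## IV. Numerical Results

The number fourteen comes from a short exact computation. Let $Z_N$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE), with variance 1 off the diagonal and 2 on it. Then $N^{-1}\mathbb E\operatorname{tr}Z_N^m$ is a polynomial in $N$ of degree at most $m/2$. Define a linear functional $\ell$ on polynomials in $t$ by letting $\ell(t^m)$ be the value of this polynomial at $N=0$. Odd powers give zero.

Ledoux [13] proved that $b_j=\mathbb E\operatorname{tr}Z_N^{2j}$ satisfies, for $j\ge4$,
$$\begin{aligned}(j+1)b_j={}&(4j-1)(2N-1)b_{j-1}+(2j-3)(10j^2-9j-8N^2+8N)b_{j-2}\\&-5(2j-3)(2j-4)(2j-5)(2N-1)b_{j-3}\\&-2(2j-3)(2j-4)(2j-5)(2j-6)(2j-7)b_{j-4},\end{aligned}$$
with $b_0=N$, $b_1=N^2+N$, $b_2=2N^3+5N^2+5N$ and $b_3=5N^4+22N^3+52N^2+41N$. Dividing by $N$ and setting $N=0$ gives:

| $m$ | 0 | 2 | 4 | 6 | 8 | 10 | 12 | 14 |
|---|---|---|---|---|---|---|---|---|
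| $\ell(t^m)$ | 1 | 1 | 5 | 41 | 509 | 8229 | 166377 | 4016613 |

The quadratic form $P\mapsto\ell(P^2)$ splits into an even and an odd block. On the basis $(1,t^2,t^4,t^6)$, Gaussian elimination starts with the pivots $1,4$. On $(t,t^3,t^5,t^7)$, it starts with $1,16$. The remaining Schur complements are, respectively,
$$\begin{pmatrix}160&3812\\3812&109940\end{pmatrix},\qquad\begin{pmatrix}772&37512\\37512&1738291\end{pmatrix}.$$
Their determinants are $3059056$ and $-65189492$. Hence
$$\ell(P^2)>0\ \text{ for every nonzero }P\text{ of degree at most }6,\tag{5}$$
$$\ell(P_\star^2)=-2\ \text{ for some }P_\star\text{ of degree }7.\tag{6}$$

## V. Conclusions

With missing features or a shifted test distribution, Gaussian fake features can outperform every ridge parameter. For large $d$, this happens on exactly those designs that have at least fourteen distinct nonzero singular values, and the gain is extremely small.

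We have not optimized $d_0$ or $C$. Small $d$, non-Gaussian fake features and averages over several draws of $A_F$ are not covered.

## Appendix

### A. Notation and row removal

Write $A_S=U\operatorname{diag}(s_i)V^T$ and replace $y$ by $U^Ty$. The matrix $G=U^TA_F$ has independent standard Gaussian rows $g_i^T$. Set
$$K=\operatorname{diag}(k_i),\qquad R=(K+GG^T)^{-1},\qquad r_i=\frac1{k_i+\mu},$$
$$\pi_i=k_ir_i^2,\qquad\Lambda=\sum_i\pi_i,\qquad\sigma^2=\frac{\mu}{1+\Lambda},\qquad\rho_i=\sigma r_i,\qquad\delta=\mu^{-1/2}.$$
The inverse exists almost surely, because fewer than $p_F$ of the $k_i$ vanish. By (3) and (4),
$$p_F-|T|+\sum_{i\in T}k_ir_i=\mu+\sum_{i\notin T}\mu r_i\le(1+L)\mu .$$
Thus $\mu\ge d/(1+L)$ and $\Lambda\le1+2L$. In particular $\sigma^2\asymp\mu$.

We write $\xi=O(b)$ if, for every $q\ge1$, the $L^q$ norm of $\|\xi\|$ is at most $C_qb$ whenever $d\ge d_q$. The constants $C_q,d_q$ depend only on $q$ and $L$. Such estimates can be multiplied, and summed with deterministic weights. Only finitely many $q$ are needed in the end, which determines $d_0$.

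For an index set $E$, let
$$Q_E=\lim_{\eta\downarrow0}\Big(I+\sum_{j\notin E}\frac{g_jg_j^T}{k_j+\eta}\Big)^{-1},\qquad\tau_E=\operatorname{tr}Q_E .$$
Write $Q,\tau$ when $E=\emptyset$, and $Q_i,\tau_i$ when $E=\{i\}$. We have $0\preceq Q_E\preceq I$. Adding an index to $E$ adds to $Q_E$ a positive semidefinite matrix of rank at most one and norm at most one.

Let $G_E$ consist of the rows in $E$, and put $S_i=g_i^TQ_ig_i$. Block inversion and the Woodbury identity give
$$R_{EE}=(K_{EE}+G_EQ_EG_E^T)^{-1},\qquad G^TRe_i=R_{ii}Q_ig_i,\tag{7}$$
and $Q=I-G^TRG$. The last identity implies $Q-Q^2=G^TRKRG$. Taking traces of these two identities and using (4),
$$\tau-\mu=\sum_ik_ir_i\frac{\mu-S_i}{k_i+S_i},\qquad\tau-\operatorname{tr}Q^2=\sum_ik_iR_{ii}^2\,g_i^TQ_i^2g_i.\tag{8}$$

### B. Small blocks are close to the GOE

**Lemma 1.** *Let $|E|,N\le14$. Let $H$ be a standard Gaussian $N\times p_F$ matrix independent of $(g_j)_{j\notin E}$, and put*
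$$S=HQ_EH^T,\qquad X=(S-\mu I)/\sigma .$$
*Then $X=O(1)$ and $S^{-1}=O(1/\mu)$. Joint moments of order at most 14 of the entries of $X$ equal those of $Z_N$ up to $O(\delta)$. Moreover,*
$$\mathbb E\|G^TRe_i\|^2=\sigma^2r_i^2(1+O(\delta)).\tag{9}$$

*Proof. Step 1: a crude inverse bound.* Let $h_1,\dots,h_N$ be the rows of $H$. Let $h$ be the projection of $h_1$ onto the orthogonal complement of $h_2,\dots,h_N$ and of the $g_j$ with $j\in T\setminus E$. Then $\|h\|^2$ is chi-squared with at least $d-13$ degrees of freedom. By independence and Minkowski's inequality,
$$\xi:=\sum_{j\notin T\cup E}\frac{(g_j^Th)^2}{k_j\|h\|^2}=O(1).$$
For $M\succ0$ we have $z^TM^{-1}z\ge2z^Tw-w^TMw$. Apply this to the matrices defining $Q_E$, with $z=H^Tu$ and $w=h/(1+\xi)$. It gives $u^TSu\ge\|h\|^2/(1+\xi)$ whenever $u_1=1$. The same argument applies to each coordinate. Hence $S$ is invertible, each $(S^{-1})_{jj}$ is $O(1)$, and $S^{-1}=O(1)$.

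*Step 2: concentration.* By the moment bounds for Gaussian quadratic forms, conditionally on $Q_E$,
$$\|S-\tau_EI\|_{L^q}\le C_q(\operatorname{tr}Q_E^2)^{1/2}\le C_q\sqrt{\tau_E}.\tag{10}$$
This applies in particular to $\zeta_i=S_i-\tau_i$. Considering $s\ge\mu/2$ and $s<\mu/2$ separately, we also have
$$\frac\mu s\le2+\frac{4(\mu-s)_+^2}{\mu s}\qquad(s>0).\tag{11}$$

Since $\tau\le\tau_i\le\tau+1$, (8) and (10) give
$$(\mu-\tau)_+\le\sum_i\pi_i(|\zeta_i|+1)\mathbf 1_{\{\tau_i\le\mu+1\}}=O(\sqrt\mu).$$
Next let $\eta_i=(\mu-S_i)_+\mathbf 1_{\{\tau_i\ge\mu\}}$. Then $\eta_i\le(\mu|\zeta_i|/\tau_i)\mathbf 1_{\{\tau_i\ge\mu\}}=O(\sqrt\mu)$. By (8), (11) and Step 1,
$$(\tau-\mu)_+\le\sum_i\pi_i\eta_i\frac{\mu}{S_i}\le\sum_i\pi_i\eta_i\Big(2+\frac{4\eta_i^2}{\mu S_i}\Big)=O(\sqrt\mu).$$
Thus $\tau_E=\mu+O(\sqrt\mu)$, and $X=O(1)$ by (10). Applying (11) to the smallest eigenvalue of $S$ gives $S^{-1}=O(1/\mu)$. Consequently
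$$R_{ii}=r_i-r_i(S_i-\mu)R_{ii}=r_i(1+O(\delta)).$$

*Step 3: the second trace.* As in (10), $g_i^TQ_i^2g_i=\operatorname{tr}Q^2+O(\sqrt\mu)$. The second identity in (8) becomes $\tau-\operatorname{tr}Q^2=\Lambda\operatorname{tr}Q^2+O(\sqrt\mu)$. Therefore
$$\operatorname{tr}Q_E^2=\sigma^2(1+O(\delta)).$$
Together with (7), this proves (9).

*Step 4: the first trace.* We use a simple case of fluctuation averaging [14]. The first identity in (8) now reads
$$(1+\Lambda)(\tau-\mu)=-\sum_i\pi_i\zeta_i+O(1).$$
For $i\ne j$, write $\zeta_i=\zeta_i'+\zeta_i''$ with $\zeta_i'=g_i^TQ_{\{i,j\}}g_i-\tau_{\{i,j\}}$, and split $\zeta_j$ likewise. The rank-one property gives $\zeta_i''=O(1)$. Both parts of $\zeta_i$ have mean zero in $g_i$, and $\zeta_i'$ does not depend on $g_j$. Hence
$$\mathbb E\zeta_i\zeta_j=\mathbb E\zeta_i''\zeta_j''=O(1).$$
Also $\sum_i\pi_i^2\mathbb E\zeta_i^2=O(1)$, since $\pi_i\le1/\mu$. It follows that $\mathbb E(\tau_E-\mu)^2\le C$.

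*Step 5: moments.* Condition on $Q_E$ and diagonalize it. The joint cumulants of order $j$ of the entries of $S$ are $\operatorname{tr}Q_E^j$ times those of $zz^T$, where $z\sim\mathcal N(0,I_N)$. The conditional mean of $X$ is therefore $(\tau_E-\mu)I/\sigma$, which has $L^2$ norm at most $C\delta$. Its conditional covariances are those of $Z_N$ times $1+O(\delta)$. Its higher cumulants are $O(\delta)$, because $\operatorname{tr}Q_E^j\le\tau_E$. All these cumulants are $O(1)$, so the moment–cumulant formula and Cauchy–Schwarz finish the proof. ∎

### C. The mean of the resolvent

Take $X$ as in Lemma 1. For $\theta$ in the cube $[0,\sigma/\mu]^N$, put $D=\operatorname{diag}(\theta)$ and
$$Y(\theta)=X(I+DX)^{-1}.$$
For positive $\theta$ we have $D^{-1}+X\succeq S/\sigma$ and $Y=X-X(D^{-1}+X)^{-1}X$. Thus $Y=X+O(\delta)$ uniformly on the cube, including its boundary by continuity. Since $\partial Y/\partial\theta_j=-Ye_je_j^TY$, derivatives of any fixed order are uniformly $O(1)$. Iterating $Y=X-YDX$ gives
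$$Y=\sum_{m=1}^M(-1)^{m-1}X(DX)^{m-1}+(-1)^MY(DX)^M.\tag{12}$$

Define an $n\times n$ matrix $W$ and numbers $\varphi_i$ by
$$R_{ij}=r_i\mathbf 1_{\{i=j\}}-\sigma r_ir_jW_{ij},\qquad\varphi_i=\mathbb EW_{ii}.\tag{13}$$
By (7), $W_{EE}=Y((\rho_i)_{i\in E})$ with $H=G_E$. The corresponding formula for the ridge parameter $\kappa=\lambda+\mu+\sigma t$ is
$$\frac1{s_i^2+\kappa}=r_i-\sigma r_i^2\,\frac{t}{1+\rho_it}.\tag{14}$$

Substitute $X=(S-\mu I)/\sigma$ in $[X(DX)^{m-1}]_{jj}$ and apply Wick's formula to $H$. Each pairing joins the row indices into one open path and some closed loops. The path contributes a power of $\theta_j$, and each loop contributes the trace of a positive power of $D$. Therefore
$$\mathbb E[X(DX)^{m-1}]_{jj}=P_{m,E}(\theta_j;\operatorname{tr}D,\dots,\operatorname{tr}D^{m-1}).\tag{15}$$
The polynomial $P_{m,E}$ does not depend on $N$ or $j$, and each of its terms has degree $m-1$ in $\theta$.

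Let $F_{m,E}(N)=P_{m,E}(1;N,\dots,N)$ and $c_{m,E}=F_{m,E}(0)$. The polynomial $F_{m,E}$ has degree at most $m-1$, and it equals $N^{-1}\mathbb E\operatorname{tr}X^m$ at positive integers $N$. Lemma 1 and interpolation from $N=1,\dots,14$ give
$$c_{m,E}=\ell(t^m)+O(\delta)\qquad(m\le14).\tag{16}$$

The next lemma expands all the $\varphi_i$ with the same coefficients $c_m=c_{m,\emptyset}$. Setting a dimension to zero is the idea of the replica method [15]. Here it requires only polynomial interpolation.

**Lemma 2.** *Uniformly in $i$,*
$$\varphi_i=\sum_{m=1}^{13}c_m(-\rho_i)^{m-1}+O(\delta^{13}).$$

*Proof.* For $0\le N\le13$, append $N$ independent Gaussian rows to $G$ and $N$ diagonal entries $k_i$ to $K$. Keep $\mu$, $\sigma$ and $r_i$ unchanged. Write the expected $(i,i)$ entry of the enlarged resolvent as $r_i-\sigma r_i^2f(N)$, so that $f(0)=\varphi_i$. By exchangeability, each new diagonal entry has the same expectation. Put
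$$f_E(N)=\sum_{m=1}^{13}(-\rho_i)^{m-1}F_{m,E}(N).$$

Apply (7), (12) and (15) to the block formed by $i$ and the new indices, where $D=\rho_iI$. This gives
$$f(N)=f_{\{i\}}(N+1)+O(\delta^{13}),\qquad0\le N\le13 .$$
The block formed by the new indices alone gives
$$f(N)=f_\emptyset(N)+O(\delta^{13}),\qquad1\le N\le13 .$$
So the polynomial $f_{\{i\}}(N+1)-f_\emptyset(N)$, of degree at most 12, is $O(\delta^{13})$ at $N=1,\dots,13$. By interpolation it is also $O(\delta^{13})$ at $N=0$. Hence $\varphi_i=f_\emptyset(0)+O(\delta^{13})$. ∎

Now suppose that $k_1,\dots,k_l$ are distinct, with $l\le14$. The functions $1$ and $t/(1+\rho_jt)$, $j\le l$, are linearly independent. Define a linear functional $\mathcal M$ on their span by
$$\mathcal M1=1,\qquad\mathcal M\frac{t}{1+\rho_jt}=\varphi_j .$$
Another basis of this span is
$$\psi_m(t)=\frac{t^m}{\prod_{j\le m}(1+\rho_jt)},\qquad0\le m\le l .$$

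**Lemma 3.** *For $m\le l$ we have $\mathcal M\psi_m=\ell(t^m)+O(\delta)$, however close together the $k_j$ are.*

*Proof.* Let $m\ge1$. The divided difference of $\rho\mapsto t/(1+\rho t)$ at $\rho_1,\dots,\rho_m$ is $(-1)^{m-1}\psi_m(t)$. So $(-1)^{m-1}\mathcal M\psi_m$ is the divided difference of the data $(\rho_j,\varphi_j)_{j\le m}$.

Take $E=\{1,\dots,m\}$ and $H=G_E$, and let $\Phi(\theta)=\mathbb EY_{11}(\theta)$. Let $\theta^{(j)}$ be $\theta$ with coordinates $j$ and $j+1$ exchanged. We use the classical divided-difference operators
$$\Delta_jf(\theta)=\frac{f(\theta)-f(\theta^{(j)})}{\theta_j-\theta_{j+1}}=\int_0^1(\partial_jf-\partial_{j+1}f)\big(u\theta+(1-u)\theta^{(j)}\big)\,du .$$
The law of $X$ is invariant under permutations of the indices. By induction on $j$, it follows that $\Delta_{j-1}\cdots\Delta_1\Phi$ is the divided difference of the data $(\theta_i,\mathbb EY_{ii}(\theta))_{i\le j}$. We must therefore evaluate $\Delta_{m-1}\cdots\Delta_1\Phi$ at $\theta=(\rho_1,\dots,\rho_m)$.

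Split $\Phi$ into its Taylor polynomial of degree $m-1$ at zero and a remainder. The derivatives of order $m$ of $\Phi$ are bounded, and the cube has side at most $\delta$. So the derivatives of order $m-1$ of the remainder are $O(\delta)$. By the integral formula, the remainder contributes $O(\delta)$.

By (12) and (15), the Taylor polynomial is a sum of powers $\theta_1^j$, $j\le m-1$, multiplied by symmetric polynomials. The coefficient of $\theta_1^{m-1}$ in this representation is $(-1)^{m-1}c_{m,E}$. Multiplication by a symmetric polynomial commutes with each $\Delta_j$. The operator $\Delta_{m-1}\cdots\Delta_1$ sends $\theta_1^{m-1}$ to 1 and lower powers to 0. Thus $\mathcal M\psi_m=c_{m,E}+O(\delta)$, and (16) applies. ∎

### D. Proof of Theorem 1

*Choice of the ridge parameters.* We use Gauss quadrature in the following form [16]. If $\gamma_0=1$ and $(\gamma_{i+j})_{0\le i,j\le6}$ is positive definite, then $\gamma=(\gamma_1,\dots,\gamma_{13})$ is the moment vector of a unique probability measure $\nu_\gamma$ with seven atoms. Its atoms and weights depend continuously on $\gamma$.

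By (5), this applies on a fixed closed ball $\mathcal B$ around $\gamma^*=(\ell(t^m))_{1\le m\le13}$. The atoms are uniformly bounded on $\mathcal B$. For a measure $\nu$, put
$$\epsilon_i=\varphi_i-\int\frac{t}{1+\rho_it}\,d\nu(t).$$

For (a) and (b), take $\nu=\nu_\gamma$ with $\gamma=(c_1,\dots,c_{13})$. By (16), $\gamma=\gamma^*+O(\delta)$ lies in $\mathcal B$. Expanding the integrand and using Lemma 2 gives $\epsilon_i=O(\delta^{13})$.

For (c), relabel so that $s_1,\dots,s_l$, with $l\le13$, are the distinct nonzero singular values. Let $\beta_m=\mathcal M\psi_m$ for $m\le l$. For $l<m\le13$, let $\psi_m=t^m$ and $\beta_m=\gamma_m^*$. By Lemma 3, the continuous map
$$\gamma\mapsto\Big(\beta_m-\int(\psi_m-t^m)\,d\nu_\gamma\Big)_{1\le m\le13}$$
sends $\mathcal B$ into an $O(\delta)$ neighborhood of $\gamma^*$. By Brouwer's theorem it has a fixed point $\gamma$. The measure $\nu=\nu_\gamma$ then agrees with $\mathcal M$ on $\psi_0,\dots,\psi_l$. Since $\varphi_i=\varphi_j$ when $k_i=k_j$, we get $\epsilon_i=0$ whenever $s_i>0$.

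In all cases $\nu$ has variance $1+O(\delta)$. If $t_j$ are its atoms and $\nu_j$ its weights, set $\kappa_j=\lambda+\mu+\sigma t_j$. These numbers are positive for large $d_0$.

*Comparison of variances.* Fix a test sample. Put $a=U^TA_Sa_{S*}$, $u_i=r_ia_i$ and $w_i=r_iy_i$. We compare
$$\hat y_F=a_{S*}^T\hat x_S=a^TRy\qquad\text{and}\qquad\hat y_R=\sum_i\frac{a_iy_i}{k_i+\mu+\sigma t},\quad t\sim\nu .$$

Changing the signs of rows of $G$ conjugates $W$ by a diagonal sign matrix. Hence the entries $W_{ij}$ with $i<j$ are centered, mutually uncorrelated, and uncorrelated with the diagonal. By Lemma 1 on blocks of size at most two, $\operatorname{Cov}(W_{ii},W_{jj})=2\cdot\mathbf 1_{\{i=j\}}+O(\delta)$, and $\mathbb EW_{ij}^2=1+O(\delta)$ for $i\ne j$. Since $\sum_i|u_iw_i|\le\|u\|\|w\|$, it follows that
$$\begin{aligned}\sigma^{-2}\operatorname{Var}\hat y_F&=2\sum_iu_i^2w_i^2+\sum_{i<j}(u_iw_j+u_jw_i)^2+O(\delta)\|u\|^2\|w\|^2\\&=(u^Tw)^2+(1+O(\delta))\|u\|^2\|w\|^2 .\end{aligned}\tag{17}$$
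On the support of $\nu$ we have $t/(1+\rho_it)=t+O(\delta)$. So (14) gives
$$\sigma^{-2}\operatorname{Var}\hat y_R=(u^Tw)^2+O(\delta)\|u\|^2\|w\|^2 .$$
For large $d_0$, the first variance therefore exceeds the second by at least $\frac12\sigma^2\|u\|^2\|w\|^2$.

*Comparison of errors.* By (13) and (14), the means differ by
$$e=\mathbb E\hat y_R-\mathbb E\hat y_F=\sigma\sum_iu_iw_i\epsilon_i .$$
In case (c) we have $e=0$, because $a_i=0$ when $s_i=0$. The variance comparison then proves (c).

For the other cases, use $(b-e)^2\le(1+\varepsilon)b^2+2e^2/\varepsilon$ for $0<\varepsilon\le1$, with $b=y_*-\mathbb E\hat y_F$. This gives
$$\mathbb E(y_*-\hat y_R)^2\le(1+\varepsilon)\mathbb E(y_*-\hat y_F)^2+\frac{2e^2}{\varepsilon}-\frac{\sigma^2}2\|u\|^2\|w\|^2 .\tag{18}$$
We have $e^2\le C'\mu^{-13}\sigma^2\|u\|^2\|w\|^2$. With $\varepsilon=4C'\mu^{-13}$, the last two terms of (18) have nonpositive sum. Averaging over the test sample proves (a).

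In case (b), $\mathbb E\,aa^T=\operatorname{diag}(s_i^2)$. Since $\sigma^2s_i^2r_i^2\le1$, the test average of $e^2$ is
$$\sum_i\sigma^2s_i^2r_i^2w_i^2\epsilon_i^2\le C'\mu^{-13}\|w\|^2 .$$
By sign symmetry and (9),
$$\mathbb E\|\hat x_F\|^2=\sum_iy_i^2\,\mathbb E\|G^TRe_i\|^2\ge\tfrac12\sigma^2\|w\|^2 .$$
Take $\varepsilon=4C'\mu^{-13}\sigma^{-2}\le C\mu^{-14}$. Then the term $\mathbb E\|\hat x_F\|^2$ of $J$ absorbs the test average of $2e^2/\varepsilon$ in (18). This proves (b). ∎

### E. Proof of Theorem 2

Relabel so that $s_1,\dots,s_{14}$ are distinct and positive, and let $V_j$ be the columns of $V$. Sums and products below run over $1,\dots,14$. With $P_\star$ from (6) and $\kappa=\lambda+\mu+\sigma t$, define $z_0,\dots,z_{14}$ by the partial fraction expansion
$$f=\frac{P_\star(t)^2}{\prod_j(1+\rho_jt)}=z_0+\sum_j\frac{z_j}{s_j^2+\kappa}.$$
Since $1+\rho_jt=r_j(s_j^2+\kappa)$,
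$$z_0+\sum_j\frac{z_j}{s_j^2+\kappa}\ge0\qquad\text{for all }\kappa\ge0.\tag{19}$$

The polynomials $t^m\prod_{j>m}(1+\rho_jt)$, $0\le m\le14$, differ from the monomials $t^m$ by $O(\delta)$ in their coefficients. So the coefficients of $f$ in the basis $(\psi_m)$ are within $O(\delta)$ of those of $P_\star^2$ in the basis $(t^m)$. Lemma 3 gives $\mathcal Mf=-2+O(\delta)$. By (13) and (14), this means
$$-3\le z_0+\sum_jz_j\,\mathbb ER_{jj}\le-1.\tag{20}$$
Thus a hyperplane separates the mean of $\hat x_S$ from the entire ridge path.

*Proof of (a).* Suppose $y_1,\dots,y_{14}\ne0$. Put
$$B=\mathbb E\,y^TRy\in(0,\infty),\qquad x_S=-B\sum_j\frac{z_j}{s_jy_j}V_j .$$
This is consistent with (1): take $\sigma_v=0$ and one missing feature, with $x_C=1$ and $A_C=Uy-A_Sx_S$. Then $\omega^2=1$.

Expand the ridge error as in (2) and drop the squared norm of the estimate. By (19),
$$J^*\ge\|x_S\|^2-2Bz_0+\omega^2 .$$
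On the other hand, $\|\hat x_S\|^2+\|\hat x_F\|^2\le y^TR(K+GG^T)Ry=y^TRy$. By (20),
$$J\le\|x_S\|^2+2B\sum_jz_j\mathbb ER_{jj}+B+\omega^2\le J^*-B.\tag{21}$$

*Proof of (b).* Let $A_S$ be $n\times15$ of rank 14, with $s_j^2=jd$ for $j\le14$. Let $y_j=1$ for $j\le14$ and $y_j=0$ otherwise. Equation (4) gives $d\le\mu\le d+14$. The residues of $f$ are
$$z_j=P_\star\Big(-\frac{k_j+\mu}{\sigma}\Big)^2\,\frac{\prod_i(k_i+\mu)}{\prod_{i\ne j}(k_i-k_j)} .$$
The first factor is at most $Cd^7$, and the second is at most $Cd$ in absolute value. Hence $|z_j|\le Cd^8$.

In the construction of (a) we now have $B\asymp1/d$, so $\|x_S\|^2\le Cd^{13}$. Also $J\le2\|x_S\|^2+2B+1\le Cd^{13}$. By (21), $J^*/J\ge1+B/J\ge1+cd^{-14}$.

*Proof of (c).* Keep $A_S$ and $y$ from (b), and note that $A_SV_{15}=0$. Let
$$x_S=\sum_j\frac{V_j}{s_j}+\alpha V_{15},\qquad a_{S*}=\sum_j\frac{z_j}{s_j}V_j+V_{15},\qquad y_*=a_{S*}^Tx_S .$$
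The observations equal $A_Sx_S$ for every $\alpha$. Given $B\ge3$, choose $\alpha$ so that $y_*=-z_0-B$.

By (19), every ridge prediction exceeds $y_*$ by at least $B$, so $J^*\ge B^2$. By (20), $\mathbb E\hat y_F-y_*$ lies in $[B-3,B-1]$. Here $\|u\|\le Cd^7$ and $\|w\|\le C/d$. So (17) and (9) give
$$\operatorname{Var}\hat y_F+\mathbb E\|\hat x_F\|^2\le C_1d^{13},$$
with $C_1$ independent of $B$. Taking $B=C_1d^{13}+3$ yields
$$J\le(B-1)^2+B-3\le B^2-B .$$
Therefore $J^*/J\ge1+1/B\ge1+cd^{-13}$. ∎
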